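# Learning One-Against-All Separable Classes from Small Candidate Sets: Polynomial Time up to the Projective-Plane Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

We study classification from partial labels, where each example comes with at most $k$ candidate labels and exactly one of them is correct. The wrong candidates may depend on the input in an arbitrary and unknown way, subject only to a bound $\varepsilon$ on the probability of each. We show that for fixed $k$ and $\varepsilon<k/(k^2-k+1)$, classes that are linearly separable in the one-against-all sense can be learned in polynomial time, under any input distribution and without a margin. The threshold does not depend on the number of classes. The main idea is to score a candidate set by the product of its label scores instead of their average. For $\varepsilon<1/k$ a single convex program suffices, and for bounded inputs and weights its error is controlled by the best fully supervised hinge risk, even on non-separable data.

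We also show that the threshold marks the point where the candidate sets can become uncorrelated with all polynomial features of any prescribed degree. Beyond that point, no convex loss on those features does better than a constant. The match is exact for $k=2$ and $k=3$, where the threshold is $2/3$ and $3/7$, and holds up to a factor $1+o(1)$ as $k$ grows.

**Keywords:** weakly supervised learning, partial labels, convex learning, computational learning theory, intersecting families

## 1. Introduction

We consider multiclass learning when each training input is annotated with a short list of possible labels, called a bag. A face in a television scene, for instance, may be known only to belong to one of the two or three characters who speak in that scene. The wrong names in such a list are not uniform noise. Who shares a scene depends on the location and the episode, which also affect how the face looks. A useful guarantee should therefore allow the wrong labels to depend on the input through a mechanism that the learner does not know.

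Cour, Sapp and Taskar (2011) found the statistical condition for this setting. If no wrong label appears with conditional probability above $\varepsilon<1$, then a classifier that usually predicts inside the bag is usually correct. To search for such a classifier, they proposed a convex one-against-all loss on linear scores. Their generalization bound is informative when that loss is small, and their consistency theorem requires an arbitrarily rich function class. Neither result says that the search succeeds whenever the same linear model would succeed with true labels. In fact it need not: Example 1 below defeats every convex loss on linear scores, on separable data with $\varepsilon$ arbitrarily small.

This leaves a basic question. Is a small ambiguity degree enough for *efficient* learning? For bags of size at most $k$ and one-against-all separable classes, we show that it is. The relevant threshold is

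$$\theta_k=\frac{k}{k^2-k+1},$$

the fraction of the points of a projective plane that lie on one $k$-point line. Our results are as follows.

- For fixed $k$ and $\varepsilon<\theta_k$, we learn one-against-all separable linear classes in polynomial time (Theorem 8). There is no margin assumption, no assumption on the input distribution, and no model of how bags are generated. The output classifier need not be linear.

- We give a convex loss, based on products of scores, that can be minimized with a polynomial kernel of degree $k$. For $\varepsilon<1/k$ and bounded inputs and weights, we bound its true error in terms of the optimal *supervised* hinge risk (Theorem 7). This bound does not assume separability.

- We locate the ambiguity degree at which features of any fixed degree can lose all correlation with the bags. It equals $\theta_k$ for $k=2,3$ and is $(1+o(1))\theta_k$ for large $k$ (Theorem 12). The obstruction extends, approximately, to every bounded kernel fixed in advance (Theorem 13).

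- We show that degree $k$ cannot be lowered, and that statistical query algorithms need complexity $\Omega(d^{k/2})$ in dimension $d$. Both hold for every $\varepsilon>0$, given enough labels (Proposition 14).

Theorems 12 and 13 concern convex losses on fixed features. They do not rule out every polynomial-time algorithm above the threshold.

Section 2 discusses earlier work. Section 3 sets up the problem and relates classification to predicting an intersecting family of bags. Section 4 introduces the convex loss, Section 5 gives the full algorithm, and Section 6 presents the lower bounds. All proofs are in Appendix A.

## 2. Related Work

### 2.1 Statistical Guarantees for Partial Labels

Liu and Dietterich (2014) bound the sample complexity of empirical risk minimization under the ambiguity condition of Cour et al. (2011). Cabannes et al. (2020) obtain consistency and rates for a kernel estimator, and Xu et al. (2021) model input-dependent bags by variational inference. These works do not give polynomial-time guarantees for arbitrary separable distributions.

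### 2.2 Efficient Algorithms and Hardness

When the bag depends on the input only through the label, one can often correct the loss or invert the mechanism (Cid-Sueiro, 2012; Feng et al., 2020). Fotakis et al. (2021) simulate statistical query algorithms when the bags come from a sufficiently informative random partition that is independent of the input. Bhattacharjee and Manwani (2019) give a perceptron for partial labels. It assumes that the *average* candidate score exceeds every non-candidate score, which does not follow from separability of the classes.

With $L$ labels and arbitrary input dependence, there is an easy regime $\varepsilon<1/(L-1)$. There, every input receives a singleton bag with probability at least $1-(L-1)\varepsilon$, and the ambiguous examples can be discarded. We know of no earlier polynomial-time, distribution-free result that allows arbitrary input dependence at an ambiguity degree independent of $L$.

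Diakonikolas et al. (2025a) prove a $d^{\Omega(L)}$ statistical query lower bound for partial labels, using large bags and ambiguity degree close to one. Diakonikolas et al. (2025b) prove superpolynomial lower bounds of this type for multiclass linear classification with random label noise.

### 2.3 Sources of the Techniques

Multiplying two linear forms to learn the exclusive-or of two halfspaces is classical (see Blum and Rivest, 1992), and Saket (2021) uses such products for learning from label proportions. Keeping one score per label set resembles the label powerset method of multi-label learning (Tsoumakas et al., 2010). Our notion of separability is called strong separability by Beygelzimer et al. (2019).

The algorithm uses a theorem of Füredi (1981) and the learner for halfspaces with Massart noise of Diakonikolas et al. (2019, 2021). It reweights examples to suppress false positives, as in reliable learning (Kalai et al., 2012). The lower bounds use symmetrization and leading-term arguments in the style of Minsky and Papert (1969), hidden coordinates as in Sherstov (2011), and quadrature as in Diakonikolas et al. (2017).

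## 3. Formulation

An example is a triple $(X,Y,S)$ with input $X\in\mathbb R^d$, label $Y\in[L]=\{1,\dots,L\}$ and bag $S\subseteq[L]$. We always assume that $Y\in S$ and $|S|\le k$, where $k\ge2$. The learner sees independent copies of $(X,S)$, and the error of a classifier is $\operatorname{err}(h)=P(h(X)\ne Y)$. The distribution has *ambiguity degree at most* $\varepsilon$ if

$$P(a\in S\mid X=x,Y=y)\le\varepsilon\qquad\text{for all } x,\ y \text{ and } a\ne y.$$

Let $\mathcal H$ be a known family of nonempty sets of size at most $k$ that includes every possible bag, and put $N=|\mathcal H|$. One can always take all such sets, which gives $N\le L^k$.

**Definition 1 (Separability)** *A distribution is* separable *if there are $w_1,\dots,w_L\in\mathbb R^d$ such that, almost surely, $w_Y\cdot X>0$ and $w_a\cdot X<0$ for all $a\ne Y$.*

Throughout, separable has this one-against-all meaning. Offsets can be included by appending a constant feature. On a finite sample, separability is exactly the condition under which linear scores $g_a(x)=w_a\cdot x$ can make the supervised loss

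$$\mathcal L_\psi(g(x),y)=\psi(g_y(x))+\sum_{a\ne y}\psi(-g_a(x)),\qquad \psi(u)=\max(0,1-u),\tag{1}$$

equal to zero. This is the loss scheme that Cour et al. (2011) extend to partial labels. Separability is stronger than asking only that the correct label have the highest score.

### 3.1 Connection Between Bag Prediction and the 0/1 Loss

An observed bag rules out every bag disjoint from it. This suggests predicting which bags are plausible for an input before predicting its label.

**Definition 2 (Intersecting predictor)** *An* intersecting predictor *maps each input $x$ to a family $F(x)\subseteq\mathcal H$, possibly empty, in which no two members are disjoint. Its miss rate is $\operatorname{miss}(F)=P(S\notin F(X))$. The classifier $h_F$ returns the smallest label that belongs to every member of $F(x)$, or the label $1$ if there is none.*

To compare $\operatorname{miss}(F)$ with the error of $h_F$, define

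$$\varepsilon_k=\sup_{x,\,y}\ \max_{T:\ |T|\le k,\ y\notin T}P(S\cap T\ne\emptyset\mid X=x,Y=y).$$

A union bound gives $\varepsilon_k\le k\varepsilon$.

**Proposition 3 (Error bound via miss rate)** *If $\varepsilon_k<1$, and in particular if $\varepsilon<1/k$, then every intersecting predictor satisfies*

$$\operatorname{err}(h_F)\le\frac{\operatorname{miss}(F)}{1-\varepsilon_k}.$$

*If every intersecting subfamily of $\mathcal H$ has a common label, then $\operatorname{err}(h_F)\le\operatorname{miss}(F)/(1-\varepsilon)$ for every $\varepsilon<1$.*

When the bags are pairs, the second condition says that the co-occurrence graph has no triangle.

### 3.2 Families Without a Common Label

The three edges of a triangle intersect pairwise but share no label, and the same holds for the lines of a projective plane. Even in such cases, a suitably chosen random label hits each member fairly often.

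**Theorem 4 (Füredi, 1981)** *An intersecting family of nonempty sets of size at most $k$ has fractional cover number at most $k-1+1/k$. Equivalently, there is a probability vector $p$ on the labels such that $\sum_{a\in T}p_a\ge\theta_k$ for every member $T$.*

Such a vector can be found by linear programming. A good intersecting predictor thus yields a randomized guess that lands in the bag with probability about $\theta_k$ or more. A guess that is never correct lands there with probability at most $\varepsilon$. Section 5 turns the gap between these two numbers into an accurate classifier.

## 4. A Convex Formulation Based on Products

Under separability exactly one label score is positive. Hence, for every nonempty set $T$ of labels, the quantity

$$G^w_T(x)=-\prod_{a\in T}(-w_a\cdot x)\tag{2}$$

is positive if the true label lies in $T$ and negative otherwise. An example with bag $S$ therefore reveals the sign of $G^w_S$, and the sign of $G^w_T$ for every $T$ disjoint from $S$. These signs are free of noise, however the wrong labels were chosen.

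### 4.1 The Product Loss

The product in Equation 2 is linear in the tensor power $x^{\otimes|T|}$. We give each $T\in\mathcal H$ an unconstrained weight tensor $v_T$, set $G_T(x)=v_T\cdot x^{\otimes|T|}$, and define

$$\mathcal L_\times(G(x),S)=\psi(G_S(x))+\max_{T\in\mathcal H:\ T\cap S=\emptyset}\psi(-G_T(x)),\tag{3}$$

where an empty maximum is zero. This loss is convex in $v=(v_T)_{T\in\mathcal H}$. The tensors need not be formed explicitly, since $x^{\otimes j}\cdot x'^{\otimes j}=(x\cdot x')^j$. We predict with

$$F_G(x)=\{T\in\mathcal H:\ G_T(x)>G_{T'}(x)\text{ for every }T'\in\mathcal H\text{ disjoint from }T\}.$$

Two disjoint sets cannot each outscore the other, so $F_G$ is an intersecting predictor for every $v$. In particular, the learned tensors do not have to factor. We write $h_G$ for $h_{F_G}$.

### 4.2 Comparison to Other Loss Functions

**Proposition 5 (Comparison with the supervised loss)** *For all scores $G$,*

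$$2\cdot\mathbb 1(S\notin F_G(x))\le\mathcal L_\times(G(x),S).$$

*If the scores $g_a(x)=w_a\cdot x$ lie in $[-B,B]$ with $B\ge1$, then for every $S\in\mathcal H$ and $y\in S$,*

$$\mathcal L_\times(G^w(x),S)\le B^{k-1}\mathcal L_\psi(g(x),y).$$

The averaged loss of Cour et al. (2011) has no analogue of the second inequality, because a very negative score on a wrong candidate can outweigh the positive score of the correct one. The next example shows that no other convex loss on linear scores avoids this problem.

**Example 1** *Let $d=L\ge4$, and draw a uniformly random ordered pair $(Y,J)$ of distinct labels. Let $X$ equal $1$ in coordinate $Y$, $-(2L-3)$ in coordinate $J$, and $-1$ elsewhere. The bag has one wrong label. It is $J$ with probability $3/L$, and is otherwise uniform over the remaining $L-2$ labels. The coordinate functions separate the classes, and the ambiguity degree is $3/L$.*

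*Given $S$, a coordinate in $S$ has mean $\frac12-\frac12\big(1+(2L-4)\frac3L\big)$, and a coordinate outside $S$ has mean $-1-(2L-4)\frac{1-3/L}{L-2}$. Both equal $-3+6/L$, so $\mathbb E[X\mid S]=\mathbb EX$. By Jensen's inequality, every affine vector-valued score $g$ and every loss $\ell$ that is convex in the score satisfy*

$$\mathbb E\,\ell(g(X),S)\ \ge\ \mathbb E\,\ell(\mathbb E[g(X)\mid S],S)\ =\ \mathbb E\,\ell(\mathbb Eg(X),S).\tag{4}$$

*Constant scores thus do as well as any others, although a constant classifier has error $1-1/L$.*

### 4.3 Generalization Bounds

On separable data, making the empirical product loss zero is a linear feasibility problem.

**Proposition 6 (Miss rate on separable data)** *For a separable distribution and a sample $(x_i,S_i)_{i=1}^m$, the constraints*

$$G_{S_i}(x_i)\ge1,\qquad G_T(x_i)\le-1\quad\text{for all }T\in\mathcal H\text{ with }T\cap S_i=\emptyset\tag{5}$$

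*are almost surely feasible. For $\mu,\delta\in(0,1/2]$, a sample of size $m=O\big(\frac N\mu(d^k\log\frac N\mu+\log\frac N\delta)\big)$ ensures, with probability at least $1-\delta$, that every solution has $\operatorname{miss}(F_G)\le\mu$.*

For fixed $k$, Propositions 3 and 6 already give polynomial-time learning of separable classes when $\varepsilon<1/k$. The next result drops separability and also allows $Y$ to be random given $X$.

**Theorem 7 (Bound on the true error without separability)** *Suppose that $\|X\|_2\le1$ and $\varepsilon_k<1$. For $B\ge1$, let $R_B$ be the infimum of $\mathbb E\,\mathcal L_\psi(g(X),Y)$ over linear scores with $\|w_a\|_2\le B$ for all $a$. Let $\hat G$ minimize*

$$\frac1m\sum_{i=1}^m\mathcal L_\times(G(x_i),S_i)+\frac{2}{B^k\sqrt{Nm}}\sum_{T\in\mathcal H}\|v_T\|_2^2 .$$

*Then, in expectation over the sample,*

$$\mathbb E\operatorname{err}(h_{\hat G})\le\frac{B^{k-1}R_B+4B^k\sqrt{N/m}}{2(1-\varepsilon_k)}.$$

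The approximation term $R_B$ depends only on the fully supervised problem. For a given $\mathcal H$, the mechanism that generates the bags enters only through $\varepsilon_k$.

## 5. Algorithms

We now state the main result.

**Theorem 8 (Polynomial-time learning below $\theta_k$)** *Fix $k\ge2$. There is an algorithm with the following guarantee. It is given $0<\varepsilon<\theta_k$, parameters $\alpha,\delta\in(0,1)$, and examples $(X,S)$ from any separable distribution with bags of size at most $k$ and ambiguity degree at most $\varepsilon$. With probability at least $1-\delta$, it returns a classifier $h$ with $\operatorname{err}(h)\le\alpha$. The number of examples is*

$$\operatorname{poly}\Big(d^k,\ N,\ L,\ \frac1\alpha,\ \frac1{\theta_k-\varepsilon},\ \log\frac1\delta\Big).$$

*For rational inputs, training and prediction take time polynomial in these quantities and in the bit length of an input.*

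The algorithm first solves Equation 5 and applies Theorem 4 to obtain a randomized guess. It then repeatedly finds a region on which one label is almost certainly correct. This step uses the following published result. The dependence on $\delta$ comes from the usual repetition and validation.

**Theorem 9 (Diakonikolas, Kane and Tzamos, 2021)** *Suppose that a binary label disagrees with an unknown halfspace on $\mathbb R^d$ with conditional probability at most $\eta$ at every input, where $0<\eta<1/2$. Under any input distribution, $\operatorname{poly}(d,1/\xi,\log(1/\delta))$ examples suffice to find, with probability at least $1-\delta$, an efficiently computable hypothesis that disagrees with the label with probability at most $\eta+\xi$. The running time is polynomial in the sample size and the bit length.*

**Lemma 10 (Confident rules)** *Let $0<\varepsilon\le2/3$ and $0<\rho\le1/5$. Let $(X,Z)$ take values in $\mathbb R^d\times\{0,1\}$, with $w\cdot X\ne0$ almost surely. Suppose that $P(Z=1\mid X)=1$ when $w\cdot X>0$, and $P(Z=1\mid X)\le\varepsilon$ when $w\cdot X<0$. From $\operatorname{poly}(d,1/\rho,\log(1/\delta))$ examples one can compute in polynomial time, with probability at least $1-\delta$, a rule $\phi:\mathbb R^d\to\{0,1\}$ such that*

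$$P(\phi(X)=1,\ w\cdot X<0)\le9\rho,\qquad P(\phi(X)=1)\ge\frac{P(Z=1)-\varepsilon}{1-\varepsilon}-3\rho.$$

**Algorithm 1** (Learning from bags of size at most $k$)

Set $\beta=\theta_k-\varepsilon$, $\lambda=\beta/(2k)$, $\Delta=\alpha\beta/(32L)$ and $\rho=\alpha\lambda\Delta/18$. Use fresh examples in every step.

1. Solve Equation 5 on a sample large enough that $F=F_G$ has miss rate at most $\alpha\beta/8$.
2. For any $x$, let $p(x)$ be the vector of Theorem 4 for the family $F(x)$, as computed by a fixed deterministic solver. Put $\omega_a(x)=p_a(x)\,\mathbb 1(p_a(x)\ge\lambda)$.
3. Start with $R=\mathbb R^d$, and repeat the following at most $\lfloor1/\Delta\rfloor+1$ times.
   - For every label $a$, estimate to within $\Delta$ the advantage
     $$A_a=\mathbb E\big[\mathbb 1(X\in R)\,\omega_a(X)\,(\mathbb 1(a\in S)-\varepsilon)\big].$$
   - If all estimates are below $3\Delta$, leave the loop. Otherwise choose a label $a$ whose estimate is at least $3\Delta$.
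   - Accept each new example with probability $\mathbb 1(X\in R)\,\omega_a(X)$. Apply Lemma 10 to the accepted examples, with $Z=\mathbb 1(a\in S)$, to obtain $\phi$.
   - Assign the label $a$ to the set $C=\{x\in R:\ \omega_a(x)>0,\ \phi(x)=1\}$, and remove $C$ from $R$.
4. Assign an arbitrary label to what remains of $R$.

The ambiguity bound and Theorem 4 both hold input by input. They therefore remain valid after any region has been removed, which is what allows the loop to continue.

## 6. Limits of Convex Learning

Example 1 works because the bags are uncorrelated with all linear features. We now ask when the same can happen for features of higher degree.

### 6.1 The Threshold

**Definition 11 (Blind distribution)** *A distribution with bounded inputs is* $r$-blind *if $Y$ is not almost surely constant and $\mathbb E[f(X)\mid S]=\mathbb Ef(X)$ for every polynomial $f$ of degree at most $r$.*

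On an $r$-blind distribution, Equation 4 holds for every convex loss and any number of polynomial scores of degree at most $r$.

**Theorem 12 (Threshold for blindness)** *Consider separable distributions with bags of size at most $k$ and ambiguity degree at most $\varepsilon$.*

*(a) If $\varepsilon<\theta_k$, none of them is $k$-blind.*

*(b) There are numbers $\bar\theta_k$, with*

$$\bar\theta_2=\theta_2=\tfrac23,\qquad\bar\theta_3=\theta_3=\tfrac37,\qquad\bar\theta_k=(1+o(1))\,\theta_k\ \text{ as }k\to\infty,$$

*such that for every $\varepsilon>\bar\theta_k$ and every $r$, one of them is $r$-blind. It can be chosen with finite support, with $d=L\le k^2-k+1$, and so that every constant classifier has error at least $1/3$.*

Thus degree $k$ always detects a signal below the threshold, and no fixed degree is guaranteed to detect one above it. The two exact cases cover the bag sizes in the television experiments of Cour et al. (2011). Since $k\theta_k\to1$, the range $\varepsilon<1/k$ of the product loss is asymptotically the best possible for a convex loss on polynomial features of fixed degree.

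In the construction, the labels are the points of a projective plane and the bags are its lines. For $k=2,3$, the proof uses the fact that every two-coloring of the triangle or of the Fano plane has a monochromatic line. This fails in larger planes, which need a separate argument.

### 6.2 Arbitrary Kernels

**Theorem 13 (Fixed feature maps above the threshold)** *For every $k$, $\varepsilon>\bar\theta_k$ and $r$, there is a constant $K$ with the following property. Let $d\ge K$, and let $\Phi$ map $\{-1,1\}^d$ into the unit ball of a Hilbert space. Then there is a separable distribution on $\{-1,1\}^d$, with bags of size at most $k$ and ambiguity degree at most $\varepsilon$, such that almost surely*

$$\|\mathbb E[\Phi(X)\mid S]-\mathbb E\Phi(X)\|\le Kd^{-r}.$$

*Its separating vectors have entries in $\{0,1\}$ and at most $K$ nonzero entries, and every constant classifier has error at least $1/3$.*

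*Consequently, let $\ell$ be convex and $\Lambda$-Lipschitz in the score, and let $g=W\Phi+b$, where $W$ has operator norm at most $B$. Then*

$$\mathbb E\,\ell(g(X),S)\ge\mathbb E\,\ell(\mathbb Eg(X),S)-\Lambda BKd^{-r}.$$

These distributions have normalized margin $\Omega(1/\sqrt d)$, so a perceptron learns them quickly from true labels.

### 6.3 Dependence on the Bag Size

A statistical query algorithm (Kearns, 1998) accesses the data only by requesting expectations of functions of $(X,S)$ with values in $[-1,1]$. Each answer is accurate to within a tolerance $\tau$.

**Proposition 14 (The exponent must grow with $k$)** *Fix $k\ge2$ and $\varepsilon\in(0,1)$. For a sufficiently large constant number of labels, the following hold for separable distributions with bags of size $k$ and ambiguity degree at most $\varepsilon$.*

*(a) One of them is $(k-1)$-blind.*

*(b) Suppose that a statistical query algorithm reaches error at most $1/2$ with probability at least $2/3$ on all of them in dimension $d$, using $Q$ queries of tolerance $\tau$. Then $Q/\tau^2=\Omega(d^{k/2})$.*

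## 7. Conclusion

For one-against-all separable classes and bags of bounded size $k$, an ambiguity degree below $k/(k^2-k+1)$ is enough for polynomial-time learning, however the wrong labels depend on the input. Products of scores turn ambiguous examples into noise-free constraints, and Füredi's theorem measures how much those constraints determine. The same threshold governs when features of fixed degree can become uninformative, exactly for $k\le3$ and asymptotically for large $k$.

We leave two questions open. The first is whether an algorithm that adapts its features to the data can learn in polynomial time for all $\varepsilon<1$. The second is whether Theorem 8 holds when the correct label is only required to have the highest linear score. In that model, deciding which of two disjoint bags contains the label is a function of at most $k^2$ halfspaces. The best distribution-free learners known for general functions of this kind take subexponential time (Alman et al., 2026).

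## Appendix A. Proofs

**Proof of Proposition 3 (Error bound via miss rate).** Condition on $X=x$ and $Y=y$, where $h_F(x)=z\ne y$. There are two cases.

- Some $T\in F(x)$ omits $y$. Every bag disjoint from $T$ lies outside $F(x)$, so $S\notin F(x)$ with probability at least $1-\varepsilon_k$.
- Every member of $F(x)$ contains $y$. Then a common label exists, so $z$ is also a common label. Every bag that omits $z$ lies outside $F(x)$, and this again has probability at least $1-\varepsilon_k$.

Taking expectations gives $\operatorname{miss}(F)\ge(1-\varepsilon_k)\operatorname{err}(h_F)$. Under the second hypothesis, $z$ is always a common label, and $P(z\notin S\mid x,y)\ge1-\varepsilon$. ∎

**Proof of Proposition 5 (Comparison with the supervised loss).** If $S\notin F_G(x)$, then some $T$ disjoint from $S$ has $G_T\ge G_S$. The loss is then at least $(1-G_S)+(1+G_T)\ge2$.

For the second claim, put $u_y=g_y(x)$ and $u_a=-g_a(x)$ for $a\ne y$. Then $G^w_S=\prod_{a\in S}u_a$, and $-G^w_T=\prod_{a\in T}u_a$ for every $T$ disjoint from $S$. Let $u'_a=\max(u_a,1)\in[1,B]$, so that $u'_a-u_a=\psi(u_a)$. For any set $T$ of size at most $k$, replacing one factor at a time gives

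$$\psi\Big(\prod_{a\in T}u_a\Big)\le\Big|\prod_{a\in T}u'_a-\prod_{a\in T}u_a\Big|\le B^{k-1}\sum_{a\in T}\psi(u_a).$$

Apply this to $S$ and to the set attaining the maximum in Equation 3. The two sets are disjoint, so the two sums add up to at most $\mathcal L_\psi(g(x),y)$. ∎

**Proof of Proposition 6 (Miss rate on separable data).** A sufficiently large multiple of $G^w$ is feasible. For $T\in\mathcal H$, consider the event

$$E_T=\{S=T,\ G_T(X)\le0\}\ \cup\ \{S\cap T=\emptyset,\ G_T(X)>0\}.$$

As $v_T$ varies, these events form a class of VC dimension at most $d^k$. Indeed, on the examples with $S=T$ or $S\cap T=\emptyset$, each is the symmetric difference of a fixed set and a homogeneous halfspace in $x^{\otimes|T|}$, and no other example belongs to any of them.

For a class of VC dimension $D$, a sample of size $O(\frac1\xi(D\log\frac1\xi+\log\frac1{\delta'}))$ meets every event of probability greater than $\xi$, except with probability $\delta'$ (Blumer et al., 1989). A solution of Equation 5 has no sample point in any $E_T$. Taking $\xi=\mu/N$ and $\delta'=\delta/N$ gives $P(\bigcup_TE_T)\le\mu$. Outside this union, $G_S(X)>0\ge G_T(X)$ for all $T$ disjoint from $S$, so $S\in F_G(X)$. ∎

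**Proof of Theorem 7 (Bound on the true error without separability).** For each choice of $T$ in Equation 3, the resulting sum depends on two distinct blocks of $v$ and is $1$-Lipschitz in each. Hence $\mathcal L_\times$ is convex and $\sqrt2$-Lipschitz in $v$.

For a convex $\Lambda$-Lipschitz loss, the minimizer of the empirical risk plus $\kappa\|v\|^2$ has expected risk at most $\operatorname{risk}(v^*)+\kappa\|v^*\|^2+2\Lambda^2/(\kappa m)$, for every $v^*$ (Shalev-Shwartz and Ben-David, 2014, Chapter 13). Take $v^*$ to be the tensors of $G^w$, where $\|w_a\|_2\le B$ for all $a$. Then $\|v^*\|^2\le NB^{2k}$. With $\kappa=2/(B^k\sqrt{Nm})$, the second part of Proposition 5 bounds the expected product risk of $\hat G$ by $B^{k-1}R_B+4B^k\sqrt{N/m}$. The first part of Proposition 5 and Proposition 3 finish the proof. ∎

**Proof of Lemma 10 (Confident rules).** Write $p=P(Z=1)$. Keep every example with $Z=0$, and keep each example with $Z=1$ with probability $\rho$. An example is kept with probability $\zeta=1-p+\rho p\ge\rho$.

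Among the kept examples, $Z$ agrees with the halfspace whenever $w\cdot X>0$. At any input with $w\cdot X<0$, it disagrees with probability at most

$$\eta=\frac{\rho\varepsilon}{1-\varepsilon}\le2\rho<\frac12.$$

Apply Theorem 9 with $\xi=\rho^2$. In terms of the original distribution, the resulting rule satisfies

$$\rho\,P(\phi=0,Z=1)+P(\phi=1,Z=0)\le(\eta+\rho^2)\,\zeta.\tag{6}$$

The right side is at most $3\rho$. Since $P(Z=0\mid X)\ge1/3$ when $w\cdot X<0$, the first claim follows.

Because $\zeta\le\min(1,\,1-p+\rho)$, the right side of Equation 6 is also at most $\eta(1-p)+3\rho^2$. Therefore

$$P(\phi=1)\ge p-P(\phi=0,Z=1)\ge p-\frac{\varepsilon(1-p)}{1-\varepsilon}-3\rho=\frac{p-\varepsilon}{1-\varepsilon}-3\rho.\qquad∎$$

**Proof of Theorem 8 (Polynomial-time learning below $\theta_k$).** Divide the failure probability $\delta$ among the polynomially many randomized steps of Algorithm 1, and suppose that they all succeed.

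*One round.* The chosen label has $A_a\ge2\Delta$. The acceptance probability $z=\mathbb E[\mathbb 1(X\in R)\,\omega_a(X)]$ satisfies $2\Delta\le A_a\le z\le1$. Acceptance depends only on $X$ and independent coins, so it does not change the law of $S$ given $X$. Since $\varepsilon<\theta_k\le2/3$, Lemma 10 applies with $w=w_a$.

Among accepted examples, $P(Z=1)-\varepsilon=A_a/z$. Using $\lambda\le\omega_a\le1$ on $C$, we obtain

$$P(X\in C)\ge z\Big(\frac{A_a}{z}-3\rho\Big)\ge\Delta,\qquad P(X\in C,\ Y\ne a)\le\frac{9\rho}{\lambda}.$$

The removed sets are disjoint, so there are at most $1/\Delta$ of them. In particular, the loop ends through its stopping test. The total error on the removed sets is at most $9\rho/(\lambda\Delta)=\alpha/2$.

*The remainder.* When the loop ends, $A_a<4\Delta$ for all $a$. Whenever $S\in F(X)$, Theorem 4 gives $\sum_{a\in S}\omega_a(X)\ge\theta_k-k\lambda$. Moreover, $\sum_a\omega_a(X)\le1$ always. Hence

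$$4L\Delta>\sum_aA_a\ge(\theta_k-k\lambda-\varepsilon)\,P(X\in R)-\operatorname{miss}(F)\ge\frac\beta2P(X\in R)-\frac{\alpha\beta}8 .$$

Since $4L\Delta=\alpha\beta/8$, this gives $P(X\in R)\le\alpha/2$. The total error is at most $\alpha$.

*Resources.* Step 1 is a linear program of polynomial size, by Proposition 6. Computing $F(x)$ and $p(x)$ takes polynomial time. By Hoeffding's inequality, each estimate needs $O(\Delta^{-2})$ examples, times a logarithmic confidence factor. Rejection sampling costs a factor $O(1/\Delta)$, and Lemma 10 is polynomial in $1/\rho$. The final classifier is a decision list of length $O(1/\Delta)$. ∎

**Proof of Theorem 12(a).** Suppose that the distribution is $k$-blind. If two disjoint bags $T$ and $T'$ both have positive probability, then $G^w_T(X)$ has positive mean given $S=T$ and negative mean given $S=T'$. This contradicts blindness, so the possible bags form an intersecting family.

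Averaging the inequality of Theorem 4 over $S$ gives a label $a$ with $\pi_a=P(a\in S)\ge\theta_k>\varepsilon$. We also have $\pi_a<1$, because $Y$ is not constant and $\varepsilon<1$. Thus $P(a\in S\mid X)-\pi_a$ is nonzero and has the same sign as $w_a\cdot X$, almost surely. It follows that $\mathbb E[(w_a\cdot X)(\mathbb 1(a\in S)-\pi_a)]>0$, whereas blindness makes this expectation zero. ∎

The remaining lower bounds need some notation. Fix $\mathcal H$ and $\varepsilon$, and let $\pi$ be the uniform distribution on $\mathcal H$. Let $\mathcal Q_y$ be the convex set of distributions on $\{T\in\mathcal H:y\in T\}$ under which each label other than $y$ appears with probability at most $\varepsilon$.

A *witness* is a nonzero function $c:\mathcal H\to\mathbb R$ with $\sum_Tc(T)=0$, together with a partition $[L]=U\cup V$, such that

$$\langle c,q\rangle\ge0\ \text{ for all }y\in U,\ q\in\mathcal Q_y,\qquad\langle c,q\rangle\le0\ \text{ for all }y\in V,\ q\in\mathcal Q_y.$$

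One of the parts may be empty. Negating $c$ exchanges the roles of $U$ and $V$.

**Lemma 15 (No witness implies blindness)** *Suppose that there is no witness with $\min(|U|,|V|)\le r$. Then there is a finitely supported distribution with inputs in $\mathbb Z^L$, separated by the coordinate functions, with ambiguity degree at most $\varepsilon$ and $S\sim\pi$, such that $\mathbb E[f(X)\mid S]=\mathbb Ef(X)$ for all polynomials $f$ of degree at most $r$.*

**Proof.** Let $O_y=\{t\in\mathbb Z^L:t_y>0,\ t_a<0\text{ for }a\ne y\}$. Consider the arrays

$$\big(t^\gamma(q-\pi)\big)_{|\gamma|\le r},\qquad y\in[L],\ t\in O_y,\ q\in\mathcal Q_y,$$

where $\gamma$ ranges over multi-indices. They lie in the finite-dimensional space of arrays whose entries are sum-zero functions on $\mathcal H$. We claim that their convex hull contains zero.

If it does not, then some nonzero linear functional on this space is nonnegative on all of them. That is, there are sum-zero functions $c_\gamma$, not all zero, such that

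$$\sum_{|\gamma|\le r}t^\gamma\langle c_\gamma,q\rangle\ge0\qquad\text{for all }y,\ t\in O_y,\ q\in\mathcal Q_y.$$

Here we used $\langle c_\gamma,\pi\rangle=0$. Let $\gamma$ be the lexicographically largest index with $c_\gamma\ne0$. Take $t\in O_y$ with $|t_a|=n^{(r+1)^{L-a}}$, divide by $|t^\gamma|$, and let the integer $n$ tend to infinity. All other terms vanish in the limit, leaving

$$(-1)^{|\gamma|-\gamma_y}\langle c_\gamma,q\rangle\ge0\qquad\text{for all }q\in\mathcal Q_y.$$

So $c_\gamma$ is a witness, with the labels partitioned by the parity of $\gamma_y$. At most $r$ of the $\gamma_y$ are odd, which contradicts the hypothesis.

We therefore have a finite convex combination with $\sum_j\mu_jt_j^\gamma(q_j-\pi)=0$ for all $|\gamma|\le r$, where $t_j\in O_{y_j}$ and $q_j\in\mathcal Q_{y_j}$. Draw $j\sim\mu$, set $X=t_j$ and $Y=y_j$, and draw $S\sim q_j$. The ambiguity bound holds because each $\mathcal Q_y$ is convex. The identity reads $\mathbb E[X^\gamma\mathbb 1(S=T)]=\pi(T)\,\mathbb EX^\gamma$. The case $\gamma=0$ gives $S\sim\pi$, and the other cases give the moment condition. ∎

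**Lemma 16 (One part cannot explain all bags)** *Let $(c,U,V)$ be a witness. There is no joint distribution of $(Y,S)$ such that $S\sim\pi$, $Y\in S\cap U$, and $P(a\in S\mid Y=y)<\varepsilon$ for all $y$ of positive probability and all $a\ne y$. The same holds with $V$ in place of $U$.*

**Proof.** Suppose that there is one, and let $q_y\in\mathcal Q_y$ be the law of $S$ given $Y=y$. The numbers $\langle c,q_y\rangle$ are nonnegative and average to $\langle c,\pi\rangle=0$, so they all vanish.

Every $T\in\mathcal H$ lies in the support of some $q_y$. Since the inequalities are strict, mixing $q_y$ with a small point mass at $T$ stays in $\mathcal Q_y$. Hence $c(T)\ge0$ for all $T$. As $c$ sums to zero, it is identically zero, a contradiction. ∎

By a *$k$-plane* we mean the triangle when $k=2$, and a projective plane of order $k-1$ when $k\ge3$. It has $L=k^2-k+1$ points and equally many lines. Each line has $k$ points, each point is on $k$ lines, two points share exactly one line, and two lines share exactly one point. When $\mathcal H$ is the set of lines, $\mathcal Q_y$ consists of the distributions on the lines through $y$ that give each line mass at most $\varepsilon$.

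**Lemma 17 (Planes have no witness)** *The lines of a $k$-plane admit no witness in either of the following cases:*

*(i) $k\in\{2,3\}$ and $\varepsilon>\theta_k$;*

*(ii) $\sigma\in(0,1/4)$ is fixed, $k$ is sufficiently large in terms of $\sigma$, and $\varepsilon\ge(1+2\sigma)/k$.*

**Proof.** Suppose that $(c,U,V)$ is a witness. In both cases $\varepsilon>\theta_k$.

*Step 1: neither part contains a line.* Suppose that one part contains the line $\ell$. Draw $S\sim\pi$, and choose $Y$ uniformly from $S\cap\ell$. Each $y\in\ell$ has probability $(k-1+1/k)/L=1/k$. Given $Y=y$, each line therefore has probability at most $k/L=\theta_k<\varepsilon$. This contradicts Lemma 16.

Every two-coloring of the triangle or of the Fano plane has a monochromatic line, so (i) follows.

For (ii), put $s=\lceil\sigma k\rceil$, $\eta=\sigma^2/10$ and $C=4/\eta^3$. For large $k$ we have $1/(k-s)\le\varepsilon$, so the uniform distribution on any $k-s$ lines through $y$ belongs to $\mathcal Q_y$. Consequently,

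$$\text{the sum of }c\text{ over any }k-s\text{ lines through }y\text{ is }\ge0\text{ if }y\in U,\text{ and }\le0\text{ if }y\in V.\tag{7}$$

*Step 2: both parts have more than $Ck$ points.* By symmetry, suppose that $|V|\le Ck$. Call a line rich if it has at least $s$ points in $V$, and put $h=\lceil2C/\sigma\rceil$. Any $h$ rich lines would cover at least $hs-h^2/2$ points of $V$, which exceeds $Ck$ for large $k$. So there are fewer than $h$ rich lines.

By Step 1, each rich line has a point in $U$. Choose one such point on each, and let $A$ be the set of chosen points. Draw $S\sim\pi$. If $S$ meets $A$, choose $Y$ uniformly from $S\cap A$. Otherwise $S$ is not rich, and we choose $Y$ uniformly from $S\cap U$, which has between $(1-\sigma)k$ and $k$ points.

- If $y\in A$, then at least $k-h$ lines through $y$ contain no other point of $A$, and these select $y$ with certainty. Given $Y=y$, each line has probability at most $1/(k-h)$.
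- If $y\in U\setminus A$, then at least $k-h$ lines through $y$ avoid $A$. Each selects $y$ with probability between $1/k$ and $1/((1-\sigma)k)$, and no other line selects $y$. Given $Y=y$, each line has probability at most $1/((1-\sigma)(k-h))$.

Both bounds are below $(1+2\sigma)/k$ for large $k$. This contradicts Lemma 16.

*Step 3: $c$ is nonzero on fewer than $s^2$ lines.* List the lines in nondecreasing order of $c$, and let $N_y(n)$ be the number of lines through $y$ among the first $n$. For a uniformly random point $y$,

$$\mathbb EN_y(n)=\frac{kn}L,\qquad\mathbb E\big[N_y(n)(N_y(n)-1)\big]=\frac{n(n-1)}L.$$

The variance is therefore $(k-1)\frac nL(1-\frac nL)\le k/4$. By Chebyshev's inequality, for each $n$ at most $k/\eta^2$ points deviate from the mean by more than $\eta k/2$. Apply this to a grid of at most $4/\eta$ values of $n$ that includes $0$ and $L$ and has gaps at most $\eta L/2$. By monotonicity in $n$, all but at most $Ck$ points satisfy

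$$|N_y(n)-kn/L|\le\eta k\qquad\text{for every }n.\tag{8}$$

By Step 2, there are points $y\in U$ and $y'\in V$ that both satisfy Equation 8. Let $a_1\le\dots\le a_k$ and $b_1\le\dots\le b_k$ be the values of $c$ on the lines through $y$ and $y'$, respectively. Put $u=\lceil2\eta k\rceil$, which is less than $s$ for large $k$. Since $N_y(n)\ge N_{y'}(n)-u$ for every $n$, we have $a_i\le b_{i+u}$ for $i\le k-u$. Equation 7 now gives

$$0\le\sum_{i=1}^{k-s}a_i\le\sum_{i=1}^{k-s}b_{i+u}\le\sum_{i=1}^{k-s}b_{i+s}\le0.$$

Hence $b_{i+u}=b_{i+s}$ for all $i\le k-s$. The sequence is monotone and $u<s$, so $b_{u+1},\dots,b_k$ are all equal, and their common value is zero.

Let $n_-$ be the number of lines with $c<0$. Then $N_{y'}(n_-)\le u$, so Equation 8 gives $n_-\le4\eta L$ for large $k$. Let $n_0$ be the number of lines with $c\le0$. Then $N_{y'}(n_0)=k$, so $n_0\ge(1-\eta)L$. Thus $c$ is nonzero on at most $5\eta L<s^2$ lines.

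*Step 4: so sparse a witness is impossible.* Call a line positive or negative according to the sign of $c$, and call a point mixed if it lies on a line of each kind.

A mixed point in $U$ lies on more than $s$ positive lines. Otherwise we could choose $k-s$ nonpositive lines through it, one of them negative, contradicting Equation 7. Likewise, a mixed point in $V$ lies on more than $s$ negative lines.

Since $c$ is nonzero and sums to zero, lines of both kinds exist. Any two lines meet, so there is a mixed point $z$. By symmetry, assume that $z\in U$.

Suppose that some negative line $\ell$ misses $z$. It meets the positive lines through $z$ in more than $s$ distinct mixed points. Each of these points lies on at least $s$ nonzero lines other than $\ell$, and all those lines are distinct. This gives more than $s^2$ nonzero lines, contradicting Step 3.

So every negative line passes through $z$, and $\sum_Tc(T)$ is at least the sum of $c$ over the lines through $z$. The $k-s$ smallest terms of that sum add up to at least zero, by Equation 7, and the $s$ largest terms are positive. Hence $\sum_Tc(T)>0$, a contradiction. ∎

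**Proof of Theorem 12(b).** Let $\bar\theta_k$ be the infimum of the values $\varepsilon$ for which some $k'$-plane with $2\le k'\le k$ has no witness. Increasing $\varepsilon$ enlarges each $\mathcal Q_y$ and so cannot create a witness. For $\varepsilon>\bar\theta_k$, Lemma 15 therefore applies to such a plane for every $r$.

In the resulting distribution, $P(Y=a)\le P(a\in S)=\theta_{k'}\le2/3$ for every label $a$. The distribution is thus $r$-blind, and every constant classifier has error at least $1/3$.

Part (a) implies $\bar\theta_k\ge\theta_k$, and Lemma 17(i) gives equality for $k=2,3$. For large $k$, let $k'-1$ be the largest prime that is at most $k-1$. A $k'$-plane exists, and $k'/k\to1$ by the prime number theorem. Lemma 17(ii) gives $\limsup_kk\bar\theta_k\le1+2\sigma$ for every $\sigma\in(0,1/4)$. Since $k\theta_k\to1$, the claim follows. ∎

The last two proofs use the symmetrization fact of Minsky and Papert (1969): for a uniformly random sign string with a prescribed sum, the expected product of $j$ distinct coordinates is a polynomial of degree at most $j$ in that sum.

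For a distribution $\nu$ on $\{-1,1\}^D$ and an injection $\iota:[D]\to[n]$, let $\nu^\iota$ be the distribution on $\{-1,1\}^n$ that places a draw from $\nu$ in the positions given by $\iota$ and independent uniform signs elsewhere.

**Lemma 18 (Hiding coordinates)** *Let $\nu_1$ and $\nu_2$ be distributions on $\{-1,1\}^D$ with the same moments up to degree $r$. Let $n\ge2D$, and let $\Phi$ map $\{-1,1\}^n$ into the unit ball of a Hilbert space. For a uniformly random injection $\iota$,*

$$\mathbb E_\iota\big\|\mathbb E_{\nu_1^\iota}\Phi-\mathbb E_{\nu_2^\iota}\Phi\big\|^2=O(n^{-r-1}),$$

*where the constant depends only on $D$ and $r$.*

**Proof.** Write $\chi_A$ for the product of the coordinates in $A$. Expanding $\Phi$ in this Fourier basis, the difference equals

$$\sum_{A\subseteq[D],\ |A|>r}\big(\mathbb E_{\nu_1}\chi_A-\mathbb E_{\nu_2}\chi_A\big)\,\hat\Phi(\iota(A)).$$

There are at most $2^D$ terms, and each scalar factor is at most $2$ in absolute value. The set $\iota(A)$ is uniform among sets of its size. Parseval's identity thus gives $\mathbb E_\iota\|\hat\Phi(\iota(A))\|^2\le1/\binom n{|A|}\le1/\binom n{r+1}$. The Cauchy–Schwarz inequality completes the proof. ∎

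**Proof of Theorem 13 (Fixed feature maps above the threshold).** Take the $2r$-blind distribution constructed for Theorem 12(b), and write $t\in\mathbb Z^L$ for its input. Choose an integer $M$ with $|t_a|\le M$ throughout its support. Given $t$, draw $L$ independent blocks of $2M$ signs, where block $a$ is uniform among the strings with sum $2t_a$.

The blocks determine $t$ and are independent of $S$ given $t$, so the ambiguity bound is preserved. The block sums separate the classes. By symmetrization and blindness, the law of these $D=2ML$ signs given $S=T$ has the same moments up to degree $2r$ as their unconditional law.

Apply Lemma 18 with $n=d$, and sum over the $L$ possible bags. Some injection $\iota$ then gives the stated bound for all bags at once. For the last claim, use the Jensen step of Equation 4 together with

$$\|\mathbb E[g(X)\mid S]-\mathbb Eg(X)\|\le BKd^{-r}.\qquad∎$$

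**Proof of Proposition 14 (The exponent must grow with $k$).**

(a) Let $\mathcal H$ consist of all $k$-subsets of $[L]$, where $k(k-1)/(L-1)<\varepsilon$. Suppose that some witness has a part of size at most $k-1$, say $V$. Draw $S\sim\pi$, and choose $Y$ uniformly from the nonempty set $S\cap U$. Every bag containing a given $y\in U$ selects it with probability between $1/k$ and $1$. So for $a\ne y$,

$$P(a\in S\mid Y=y)\le k\binom{L-2}{k-2}\Big/\binom{L-1}{k-1}=\frac{k(k-1)}{L-1}<\varepsilon.$$

This contradicts Lemma 16. Lemma 15 now applies with $r=k-1$. The label is not constant, because $P(Y=a)\le k/L<1$ for every $a$.

(b) Let $M=\max(4,\lceil2/\varepsilon\rceil)$, and use the labels $(i,j)\in[k]\times[M]$. Any further labels can be given a constant negative score.

Gauss–Hermite quadrature provides distinct nodes $z_1,\dots,z_k$ and positive weights $\omega_1,\dots,\omega_k$ that reproduce the standard normal moments of orders $0,\dots,k-1$. Let $\Sigma$ be the sum of $D$ independent uniform signs. For large $D$, choose distinct possible values $m_{ij}$ of $\Sigma$ with $|m_{ij}-z_i\sqrt D|\le2M$.

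For each $\mathbf j=(j_1,\dots,j_k)\in[M]^k$, a Vandermonde system determines weights $\omega_i^{\mathbf j}$ on the nodes $m_{ij_i}/\sqrt D$ that reproduce the moments of $\Sigma/\sqrt D$ of orders $0,\dots,k-1$. As $D\to\infty$, these weights converge to the $\omega_i$. Fix $D$ so large that $\frac34\omega_i\le\omega_i^{\mathbf j}\le\frac54\omega_i$ for all $i$ and $\mathbf j$.

Draw $\mathbf j$ uniformly, and let $S=\{(i,j_i):i\in[k]\}$. Set $Y=(i,j_i)$ with probability $\omega_i^{\mathbf j}$. Then draw $D$ signs uniformly among the strings with sum $m_Y$. This distribution has three properties.

- Given the signs and $Y$, every wrong label appears with probability at most $2/M\le\varepsilon$.
- Given $S$, the signs have the moments of the uniform distribution up to degree $k-1$, by symmetrization.
- The score $1-(\text{sum of the signs}-m_a)^2$ is positive for $a=Y$ and negative otherwise.

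Embed the signs in $\{-1,1\}^n$ by an injection $\iota$, where $n=\lfloor\sqrt d\rfloor$. Let $X$ list all multilinear monomials of degree at most two in the $n$ signs, padded with zeros. This gives a separable distribution $P_\iota$ in dimension $d$. Let $P_0$ be the distribution in which all $n$ signs are uniform and independent of $S$. Lemma 18, applied for each bag, shows that every query $f$ satisfies

$$\mathbb E_\iota\big(\mathbb E_{P_\iota}f-\mathbb E_{P_0}f\big)^2\le Kn^{-k},$$

where $K$ depends only on $k$ and $\varepsilon$.

Run the algorithm with exact answers from $P_0$, and let $h$ be its output. Its queries and its output do not depend on $\iota$, and $P_0(h(X)\in S)\le1/M\le1/4$. Apply Markov's inequality to each query and to the function $\mathbb 1(h(X)\in S)$. Except with probability $Kn^{-k}(Q/\tau^2+16)$ over $\iota$, all answers are valid for $P_\iota$ and $P_\iota(h(X)\in S)<1/2$. In that event the error exceeds $1/2$.

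Success with probability $2/3$ for every $\iota$ therefore requires $Kn^{-k}(Q/\tau^2+16)\ge2/3$. Hence $Q/\tau^2=\Omega(d^{k/2})$. ∎
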